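# Resolution without Δ-Variables: Tight Bounds up to Logarithmic Incidence Treewidth

Claude

*Autonomous unpublished manuscript*

**Abstract**

Rewrite systems with Δ-variables were introduced by Aravantinos and Peltier to denote schemata of resolution proofs. Every unsatisfiable CNF formula of size $n$ and incidence treewidth $k$ has a refutation denoted by such a system of size $2^{O(k)}n^{O(1)}$. We prove that resolution itself cannot match this bound. For $1\le k\le\log n$, the worst-case length of a shortest refutation is $n^{\Theta(1+k/\log(2\log n/k))}$. The main result is the lower bound, which holds for unrestricted resolution. It shows that logarithmic incidence treewidth can force length $n^{\Omega(\log n)}$, and that any bound of the form $f(k)n^{O(1)}$ needs a doubly exponential $f$.

---

In [2], Aravantinos and Peltier turn closed tableaux for propositional schemata into rewrite systems that denote resolution refutations. Their first algorithm generalises the task of refuting $\phi$ to that of deriving $X$ from $\phi\vee X$, where the *Δ-variable* $X$ stands for an arbitrary side clause. One definition then serves in every context. Their second algorithm does without Δ-variables, at a cost that they leave open, and they conjecture that such variables are indispensable in general. Condoluci [11] later studied the need for clause variables in schematic cut-elimination, and Beame et al. [4] separated resolution from a related way of reusing subproofs, formula caching. Behind the conjecture lies a question about resolution itself: how much is lost when a derivation has to be written out again for each side clause?

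We determine the worst-case loss for formulæ of at most logarithmic incidence treewidth. Dynamic programming decides a formula of size $n$ and incidence treewidth $k$ in time $2^{O(k)}n^{O(1)}$ [17], and the disjunction rule of [2] turns this computation into a rewrite system of the same order of size. Our main result (Theorem 20) is that, for $1\le k\le\log n$, some of these formulæ require resolution refutations of length

$$n^{\Omega\left(1+\frac{k}{\log(2(\log n)/k)}\right)}.$$

A complementary construction (Theorem 23) shows that the exponent is optimal up to a constant factor. Thus resolution does not polynomially simulate dynamic programming on incidence graphs. Our formulæ are tree-shaped and are not given as instances of a regular schema. The separation therefore concerns the proof language of [2], and does not decide the conjecture for the particular tableaux studied there.

Refutations of length $2^{O(k)}n^{O(1)}$ exist when $k$ is the primal treewidth [1]. Szeider asked whether incidence treewidth admits a bound $f(k)n^{O(1)}$ [13, Section 4.14]. Such bounds were obtained by Imanishi for incidence pathwidth [15], and by Calì and Razgon for one-sided decompositions and for formulæ with few long clauses [10]. The closest work is that of Cai and Li [8]. They give DNF-resolution refutations of length $2^{O(k)}n$, and resolution refutations of length $n\,d^{O(k)}$ when clauses have at most $d$ literals. The resulting general bound $n^{O(k)}$ is optimal at $k=\log n$ by our theorem. Lower bounds of the form $n^{\Omega(k)}$ were known for restricted compilation languages [9], but we know of no earlier result that excludes length $2^{O(k)}n^{O(1)}$ for resolution. It follows from our bounds that the function $f$ in Szeider's question must be doubly exponential, and that this suffices.

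Section 1 fixes the terminology and gives the construction with Δ-variables. Section 2 defines the hard formulæ, and Section 3 proves the lower bound. Section 4 contains the matching upper bound, and Section 5 lists some remaining questions.

## 1 Refutations and rewrite systems

### 1.1 Resolution and incidence treewidth

A *clause* is a finite set of literals, written as a disjunction, and $\bot$ is the empty clause. A *formula* is a finite set of nonempty, non-tautological clauses. Its *size* is the number of its variables plus the number of its clauses. Its *incidence treewidth* is the treewidth of the graph joining each clause to its variables. Logarithms are in base 2.

A *derivation* from $F$ is a sequence of clauses, called lines. Each line includes, as a subset, a clause of $F$, an earlier line, or the resolvent $A\vee B$ of two earlier lines $A\vee v$ and $B\vee\neg v$. A *refutation* is a derivation ending with $\bot$. The weakening built into this definition can be removed from a refutation without increasing its length.

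**Definition 1** For $n\ge4$ and $k\ge1$, let $L(n,k)$ be the least number such that every unsatisfiable formula of size at most $n$ and incidence treewidth at most $k$ has a refutation with at most $L(n,k)$ lines. ◇

**Definition 2** A *layout* of $F$ is a complete binary tree in which every literal occurrence of $F$ is placed at a leaf, with at most one occurrence per leaf. For a node $u$ and a clause $C$, let $C_u$ be the subclause placed below $u$. A variable or clause is *inner* at $u$ if all its occurrences are below $u$, and *crossing* at $u$ if some but not all of them are. The *width* of the layout is the largest number of variables and clauses crossing at a node.

A *report* at $u$ is a pair $(\beta,A)$, where $\beta$ assigns the crossing variables and $A$ is a set of crossing clauses. It is *feasible* if some extension of $\beta$ satisfies all inner clauses and all $C_u$ with $C\in A$. ◇

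**Proposition 3** *A formula of size at most $n$ and incidence treewidth at most $k$ has a layout of width at most $3k+3$ and height $O(\log n)$.*

PROOF. A graph with at most $n$ vertices and treewidth at most $k$ has a binary tree decomposition of width at most $3k+2$ and depth $O(\log n)$ [7]. Assign each occurrence to a bag containing its clause and its variable. Replace each bag by a node with two children: one leads to the child bags, and the other to a balanced tree carrying the occurrences assigned to the bag. Whatever crosses at one of the new nodes belongs to that bag. Finally, complete the tree using empty leaves. ∎

**Proposition 4** *Let $u$ have children $u_0,u_1$, with feasible reports $(\beta_0,A_0)$ and $(\beta_1,A_1)$ such that $\beta_0$ and $\beta_1$ are compatible. Suppose that $A_0\cup A_1$ contains every clause that is inner at $u$ and crossing at its children. Then every report $(\beta,A)$ at $u$ with $\beta\subseteq\beta_0\cup\beta_1$ and $A\subseteq A_0\cup A_1$ is feasible.*

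PROOF. A variable occurring below both children crosses at both. Hence the two assignments witnessing feasibility can be glued together. ∎

### 1.2 Systems with and without Δ-variables

We need only the index-free, non-recursive part of the language of [2].

**Definition 5** A *system* is a finite list of rules $d\to\Delta$ or $d(X)\to\Delta$, one for each symbol $d$. The Δ-variable $X$ ranges over clauses. A right-hand side is a well-typed expression built from literals, $\bot$, the variable of the left-hand side and earlier symbols, using disjunction of clauses and concatenation "$\cdot$" of sequences. The last symbol has no argument, and the system *denotes* its normal form. The *size* of a system is the number of symbol occurrences in it. A system is *propositional* if it has no Δ-variable. ◇

**Example 6** Let $F=\{p\vee q,\ \neg p\vee r,\ \neg q\vee p,\ \neg r\}$. The rule $d(X)\to(\neg p\vee r)\cdot(r\vee X)\cdot\neg r\cdot X$ derives $X$ from $p\vee X$. The expression $(p\vee q)\cdot d(q)\cdot(\neg q\vee p)\cdot p\cdot d(\bot)$ uses this rule in two contexts and reduces to a refutation. ♣

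**Proposition 7** *If a propositional system of size $s$ denotes a refutation of $F$, then $F$ has a refutation of length at most $s$.*

PROOF. Each subexpression has a single value, and each line is the value of a subexpression. Delete repeated lines. ∎

Conversely, a refutation of length $s$ is a propositional system of size $O(ns)$. The next statement combines the disjunction rule of [2, Definition 11] with the dynamic programming of [17]. It parallels the DNF-resolution bound of [8].

**Proposition 8** *Every unsatisfiable formula $F$ of size $n$ and incidence treewidth $k$ has a refutation denoted by a system of size $2^{O(k)}n^{O(1)}$.*

PROOF. Take the layout of Proposition 3. Call a clause *available* if it includes a clause of $F$ or a line already written. For each infeasible report $(\beta,A)$ at a node $u$, we define a symbol $\nu^{u,\beta,A}$ with the following property. If $X$ contains the literals falsified by $\beta$, and $C_u\vee X$ is available for every $C\in A$, then $\nu^{u,\beta,A}(X)$ continues the derivation and ends with $X$.

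At a leaf carrying a literal $l$ of $C$, infeasibility means that $\beta$ falsifies $l$ and that $C$ is inner or belongs to $A$. Then $X$ is available, and we use the rule $\nu^{u,\beta,A}(X)\to X$.

Suppose $u$ has children $u_0,u_1$. We first extend $\beta$ to all variables crossing at a child, one variable at a time, by auxiliary rules

$$d^{\gamma}(X)\to d^{\gamma,v\mapsto0}(v\vee X)\cdot d^{\gamma,v\mapsto1}(\neg v\vee X)\cdot X.$$

Next we distribute over two sets $A_0,A_1$ the clauses of $A$ and the clauses that are inner at $u$ and crossing at its children. For each such $C$ the clause $C_{u_0}\vee C_{u_1}\vee X$ is available, so we may use

$$d^{\gamma,A_0,A_1}(X)\to d^{\gamma,A_0\cup\{C\},A_1}(C_{u_1}\vee X)\cdot d^{\gamma,A_0,A_1\cup\{C\}}(X).$$

If $C$ occurs below only one child, it is simply given to that child. At the end, one of the two resulting reports is infeasible by Proposition 4, and we call its symbol.

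There are $2^{O(k)}$ rules per node, each of size $O(n)$. The empty report at the root is infeasible, and its symbol applied to $\bot$ gives a refutation. ∎

## 2 The hard formulæ

Let $K=2^m$ be sufficiently large. The formulæ are built from *registers*. A register has $K$ positions, and position $x$ shows the bit $b$ when a certain positive clause $P_{x,b}$ is false. The clauses of the register force almost every position to show a bit. They do so by counting the other positions with a tree of adders, whose intermediate results are stored in smaller registers. As these may also leave some positions unreadable, the results have to be encoded.

### 2.1 A code for labels

Let $t\le K$ be an integer, to be fixed below. A *label* is a triple $(a,a_0,a_1)\in\{0,\dots,K\}^3$. We use three sets of labels:

$$Q_{\rm sum}:\ a\ge a_0+a_1,\qquad Q_{\min}:\ a\ge\min(a_0,a_1),\qquad Q_{\rm root}:\ t\ge a\ge a_0+a_1.$$

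We rely on the existence of probabilistically checkable proofs of proximity.

**Theorem 9** ([6, 12]) *There are a constant $q$ and a polynomial $p$ with the following property. Let $S\subseteq\{0,1\}^N$ be a nonempty set recognised by a circuit of size $s\ge N$. Then some randomised test, which reads non-adaptively at most $q$ bits of a string $y\pi$ with $|y|=N$ and $|\pi|=p(s)$, satisfies these conditions:*

- *If $y\in S$, then for some $\pi$ the test always accepts.*
- *If $y$ is at Hamming distance more than $N/100$ from $S$, then for every $\pi$ the test rejects with probability at least $1/2$.*

A *word* is an element of $\{0,1\}^K$. A *pattern* is a set of pairs $(x,b)$, each consisting of a position and a bit. A word $w$ *matches* the pattern if $w(x)=b$ for all these pairs. The sampling step in the next proof follows an idea of Goldreich and Sudan [14].

**Lemma 10** *There is a power of two $D\ge128$, independent of $K$ and $t$, such that the following holds. There is a map $E:\{0,\dots,K\}\to\{0,1\}^{K/4}$ whose values are at pairwise distance at least $K/16$. For each of the three sets $Q$, there are a map $W_Q:Q\to\{0,1\}^K$ and a set of patterns $\Pi_Q$ such that:*

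1. *$W_Q(a,a_0,a_1)$ begins with $E(a)E(a_0)E(a_1)$ and matches no pattern of $\Pi_Q$.*
2. *Each pattern has at most $D$ pairs, and each position occurs in at most $D$ patterns.*
3. *If some set of at most $K/D$ positions meets all patterns matched by $w$, then the first three quarters of $w$ are at distance less than $K/48$ from $E(a)E(a_0)E(a_1)$ for some $(a,a_0,a_1)\in Q$.*

PROOF. By the Gilbert–Varshamov bound there is a linear code $E_0:\{0,1\}^{m+1}\to\{0,1\}^\ell$ of distance at least $\ell/4$, where $\ell=O(m)$ is a power of two. Let $E(a)$ consist of $K/(4\ell)$ copies of $E_0(a)$. The set $S$ of strings $E_0(a)E_0(a_0)E_0(a_1)$ with $(a,a_0,a_1)\in Q$ has a circuit of size $m^{O(1)}$. Apply Theorem 9 to it.

Let $I$ be the set of coordinates of $y\pi$, and let $p_i$ be the probability that coordinate $i$ is read. Put $\mu_i=p_i/q+1/|I|$, adding $1/(3\ell)$ if $i$ is a coordinate of $y$. Then $\sum_i\mu_i\le3$. Since $|I|=m^{O(1)}$, the last quarter of the positions contains disjoint blocks $B_i$ of size $\lfloor\mu_iK/12\rfloor\ge\mu_iK/24$. In $W_Q(a,a_0,a_1)$, fill $B_i$ with the $i$-th bit of an always accepted string $y\pi$ for this label, and fill unused positions with 0.

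Test a word $w$ as follows. Define $z\in\{0,1\}^I$ by taking $z_i$ from a uniformly random position of $B_i$, independently for each $i$. Run the test of Theorem 9 on $z$. Also choose a random position in the first three quarters, and check that it agrees with the coordinate of $z$ of which it should be a copy. This requires reading at most $q+2$ positions, and each position is read with probability at most $24q/K$. The values of $W_Q$ always pass.

Suppose $w$ fails with probability less than $1/200$. By averaging, there is a $z$ for which both checks fail with probability less than $1/100$. Then the first three quarters of $w$ are within relative distance $1/50$ of the encoding of a label in $Q$, hence at distance less than $K/48$. Call $w$ *bad* if it violates the conclusion of item 3. We have shown that bad words fail with probability at least $1/200$.

Now draw $cK$ independent runs of the test, where $c=3200$. By the Chernoff bound, a given bad word fails fewer than $8K$ runs with probability at most $e^{-2K}$. So with probability above $3/4$, all bad words fail at least $8K$ runs. A run shares a position with at most $c'=24q(q+2)c$ other runs in expectation. Discard the runs that share a position with more than $cc'$ others. By two applications of Markov's inequality, with probability at least $3/4$ at most $4K$ runs are discarded.

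Fix an outcome with both properties. Every bad word fails at least $4K$ remaining runs, and each position is read by at most $cc'+1$ of them. Let $\Pi_Q$ consist of the rejected views of these runs. All claims hold if $D\ge2^{q+2}(cc'+1)$. ∎

From now on $t=K/D$. The first three quarters of the positions are called the *fields* $a$, $a_0$ and $a_1$.

### 2.2 Registers

**Definition 11** A *register* $G$ of integer *rank* $r$ has $2K$ *ports* $P_{x,b}(G)$, one for each position $x$ and bit $b$. The ports are disjoint sets of variables, regarded as positive clauses. Under an assignment, a position is *blank* if both its ports are true.

If $r\le0$, the register is *basic*, and each port has two variables. For every set of $t+1$ positions and every choice of one variable from each of their $2t+2$ ports, $G$ has a *capacity clause* consisting of the negations of the chosen variables.

If $r\ge1$, the register is *composite*. Take a complete binary tree with leaves at depth $m+r+1$. The leaves are fresh variables. Each node of depth $j\le m+r$ is a fresh register of rank $r-1-j$, called a *member* of $G$. The $K$ nodes of depth $m$ are named after the positions, and $P_{x,b}(G)$ is the set of leaves below child $b$ of node $x$. A member $M$ has label set $Q_M=Q_{\rm root}$ at depth 0, $Q_{\min}$ at depth $m$, and $Q_{\rm sum}$ elsewhere. The clauses of $G$ are those of its members together with the following.

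- *Test clauses:* $\bigvee_{(x,b)\in\pi}P_{x,b}(M)$, for each member $M$ and each $\pi\in\Pi_{Q_M}$.
- *Edge clauses:* $P_{x,b}(M)\vee P_{x',1-b}(M')$ for $b=0,1$, whenever the member $M'$ is child $i$ of $M$, and $x,x'$ are corresponding positions of field $a_i$ of $M$ and field $a$ of $M'$.
- *Leaf clauses:* $\neg v\vee P_{x,1-b}(M)$, whenever the variable $v$ is child $i$ of $M$, and $x$ is a position of field $a_i$ at which $E(1)$ has the bit $b$.

Test and edge clauses are called *link clauses*. For $h\ge K$, the formula $\Phi_{K,h}$ consists of the clauses of one register of rank $h$, the *top register*, together with its $2K$ ports. ◇

A register is *inside* $G$ if it equals $G$ or is inside a member of $G$. The variables inside $G$ are the port variables of these registers. Note that the parent of a leaf has rank $-m-1$, so it is basic.

**Lemma 12** *An assignment satisfying the clauses of a register leaves at most $t$ of its positions blank. Hence $\Phi_{K,h}$ is unsatisfiable.*

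PROOF. We use induction on the rank. For basic registers the capacity clauses give the claim. Let $G$ be composite. From each member $M$ read the word $w$ with $w(x)=1$ iff $P_{x,1}(M)$ is false. If $x$ is not blank, then $P_{x,w(x)}(M)$ is false. By the test clauses, the blank positions therefore meet every pattern matched by $w$. There are at most $t$ of them, so Lemma 10 gives a label in $Q_M$.

By the edge clauses, corresponding fields of a parent and a child differ in at most $2t$ positions. The encodings of the two components are thus at distance less than $K/48+2t+K/48\le K/16$, so the components are equal. In the same way, if child $i$ of $M$ is a true variable, then the leaf clauses give $a_i=1$.

If position $x$ of $G$ is blank, there is a true leaf below each child of node $x$. Both children then have $a\ge1$, and so does node $x$. The number of blank positions is thus at most the first component of the label at the root, which is at most $t$. Finally, $\Phi_{K,h}$ requires all $K>t$ positions of the top register to be blank. ∎

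**Lemma 13** *$\Phi_{K,h}$ has size $2^{O(h)}$ and incidence treewidth $O(K)$.*

PROOF. All ranks are at least $-m-1$. By induction, at most $4^{r+m+1}$ registers are inside a register of rank $r$, since $1+\sum_{j\ge0}2^j4^{r+m-j}\le4^{r+m+1}$. Charge each link clause, leaf clause and leaf variable to an adjacent member. Every register then accounts for $2^{O(K)}$ clauses and variables. As $K\le h$, the size is $2^{O(h)}$.

Let $\partial G$ be the set of clauses that contain a port of $G$ and are not clauses of $G$. By Lemma 10, $|\partial G|=O(K)$. We construct recursively a decomposition for the variables inside $G$, the clauses of $G$ and $\partial G$, with $\partial G$ contained in the root bag.

If $G$ is basic, take a bag consisting of $\partial G$ and the $4K$ variables. For each capacity clause, attach a copy of this bag enlarged by that clause. If $G$ is composite, give each member $M$ the bag $\partial G\cup\partial M$, adding the children of $M$ if they are variables. Connect these bags like the tree of members, and attach the decomposition for $M$ to the bag of $M$. Every link or leaf clause involves one member or two adjacent members, so its bags are connected. All incidences are covered, and all bags have size $O(K)$. ∎

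## 3 The lower bound

The proof combines a random restriction with an adversary argument, in the tradition of [5, 16]. Hiding the relevant part of a formula among many copies is also a known device; see [3]. Here the adversary has a separate budget for each register. It pretends that almost all ports of a register are true until the budget is exceeded. It then satisfies the clauses of that register, and it resumes the pretence once the refutation has forgotten enough.

Let $\sigma$ be the largest power of two such that $\tau=(4D(D+1)+4)\sigma$ satisfies $3\tau\le t$. Then $B=2K/\sigma$ is a constant. Choose a constant $j_0\ge1$ with

$$K\sum_{j\ge j_0}(j+2)2^{-j}\le\sigma.$$

As $K$ is large, we have $j_0<m$ and $\sigma\ge2m+2$. Put

$$\Lambda=1+\lceil\log(2h/\sigma)\rceil,\qquad \delta=\Big\lfloor\frac{\sigma}{4\Lambda+j_0+1}\Big\rfloor.$$

### 3.1 Random selections

**Definition 14** Each port is the set of leaves of a complete binary tree. In a composite register this is the subtree rooted at depth $m+1$, and in a basic register it has height 1. The inner nodes of this tree are the *forks* of the port. A *selection* points every fork to one of its children, and so singles out one *special* variable in each port. The ports of every register are divided once and for all into $\sigma$ groups of size $B$. A *fixing* chooses one port in each group, and the special variable of that port is called *fixed*.

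A member of $G$ is *selected* if all forks strictly above it in the tree of $G$ point towards it. In particular, members of depth at most $m+1$ are selected. The top register is *live*, and so are the selected members of live registers. A variable is *free* if it is special, is not fixed, and lies in a port of a live register.

A *record* $R$ is a partial assignment of free variables. A variable assigned by $R$ *uses* the forks whose directions make its register live. If it is assigned true, it also uses the forks of its own port that lead to it. The *cost* $\|R\|_G$ is the number of assigned variables and used forks belonging to ports of registers inside $G$. For the top register we write $\|R\|$.

A clause $C$ *survives* if it is not a tautology, contains no $\neg v$ with $v$ non-special, and contains no fixed variable positively. Its record $R_C$ is the assignment falsifying exactly its literals on free variables. ◇

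The cost $\|R\|_G$ is the sum of the costs of the members of $G$ and the contribution of the ports of $G$ itself. Costs do not increase when a value is forgotten or changed from true to false.

One variable uses at most $\max(r,1)$ forks inside a register of rank $r$. This follows by induction, because a member of depth $j$ has rank $r-1-j$ and lies below $\max(j-m-1,0)\le r-1$ forks. So assigning one more variable increases $\|R\|$ by at most $h+1$.

**Lemma 15** *Choose the selection and the fixing uniformly and independently. For every clause $C$ and integer $U\ge1$, the probability that $C$ survives and $\|R_C\|\ge9U$ is at most $4(1-1/B)^U$.*

PROOF. Let $T$ be the set of ports having a variable that occurs negatively in $C$. We may assume that each has just one such variable, since otherwise $C$ never survives. If $|T|\ge U$, then $C$ survives with probability at most $2^{-U}$, and we are done. Assume $|T|<U$.

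Let $H$ be the set of ports, live or not, whose special variable occurs positively in $C$. This set depends only on the selection. Given the selection, the fixing avoids $H$ with probability at most $(1-1/B)^{|H|}$. So the probability that $C$ survives with $|H|\ge U$ is at most $(1-1/B)^U$. If $|H|<U$, then $R_C$ assigns fewer than $2U$ variables. It remains to bound the probability that $C$ survives, $|H|<U$, and $R_C$ uses $s\ge7U$ forks.

For $J_1\subseteq T$ and a set of ports $J_2$, let $\Sigma(J_1,J_2)$ prescribe the directions needed to make the registers of these ports live and the negated variables in $J_1$ special. In the event under consideration, take for $J_1$ the ports of the variables true in $R_C$. Take for $J_2\subseteq H$ those ports of variables false in $R_C$ that have no used fork.

Then $\Sigma(J_1,J_2)$ prescribes exactly the $s$ used forks. Indeed, suppose that $v$ is false in $R_C$ and a fork of its port is used. That fork is used by a variable of a more deeply nested register, and this variable uses every fork used by $v$. Repeating the argument, we reach a port of $J_1\cup J_2$.

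Now fix a pair $(J_1,J_2)$ with $|J_2|<U$ whose prescription is consistent and concerns $s$ forks, none in a port of $J_2$. The selection obeys it with probability $2^{-s}$. Overwriting these $s$ directions in a random selection changes the special variable in at most $s$ ports, none of them in $J_2$. Hence

$$\Pr[\Sigma(J_1,J_2)\text{ is obeyed},\ J_2\subseteq H,\ |H|<U]\le2^{-s}\Pr[J_2\subseteq H,\ |H|<U+s].$$

A set of fewer than $U+s$ elements has at most $3^U(4/3)^{U+s}$ subsets of size less than $U$, by the binomial theorem. There are at most $2^U$ choices of $J_1$. Summing over all pairs and all $s$ gives at most

$$\sum_{s\ge7U}8^U(2/3)^s\le3\cdot2^{-U}.$$

Since $B\ge2$, the lemma follows. ∎

### 3.2 Open and settled registers

Fix a selection and a fixing. Every member $M$ has a *default label*. If $M$ is unselected, this is $(0,0,0)$. If $M$ is selected and has depth $j$, it is:

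- $(2\tau,\tau,\tau)$ for $j<j_0$;
- $(2^{m-j},2^{m-j-1},2^{m-j-1})$ for $j_0\le j<m$;
- $(1,1,1)$ for $j=m$;
- $(1,1,0)$ or $(1,0,1)$ for $j>m$, according as the fork at $M$ points to child 0 or child 1.

This label belongs to $Q_M$, and we write $w_M$ for its image under $W_{Q_M}$. The defaults of two adjacent members of depth at least $j_0$ agree on their common field.

**Definition 16** A *state* consists of a record $R$, a total assignment $\alpha\supseteq R$, and a set of *settled* registers. The assignment makes non-special variables false and fixed variables true. Members of settled registers are settled, and the top register is not. The other registers are *open*, and a settled member of an open register is *maximal*. A port $P_{x,b}(M)$ is *stray* if it is false under $\alpha$ and either $M$ is open, or $M$ is maximal and $b\ne w_M(x)$. We require:

- **(S1)** $\alpha$ satisfies all clauses of $\Phi_{K,h}$, except possibly capacity clauses of open registers.
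- **(S2)** No register has more than $\sigma$ stray ports.

A position $x$ of an open register is *blocked* if one of its two special variables is fixed or is true in $R$. It is also blocked if some selected, settled member of depth at least $j_0$ is node $x$, an ancestor of it or a descendant of it. The state is *loose* if every open register has at most $4\sigma$ blocked positions and at most one settled member of depth at most $j_0$. ◇

For a member $M$ of an open register, let $Z(M)$ be the set of positions of $M$ having a port in a link clause that contains a stray port. The member and its at most three neighbours have at most $4\sigma$ stray ports. Each lies in at most $D+1$ link clauses, and each link clause has at most $D$ ports. Thus

$$|Z(M)|\le4D(D+1)\sigma=\tau-4\sigma.$$

**Lemma 17** *Consider a loose state, an open register $G$, a word $w$, and a set $Z$ of at most $\tau-4\sigma$ positions. All clauses of $G$ can be made true by switching some variables inside $G$ from true to false, in such a way that:*

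1. *No switched variable is fixed, is assigned by $R$, or is inside a settled register.*
2. *Among the ports of $G$ itself, only ports $P_{x,w(x)}(G)$ with $x\notin Z$ are touched.*

PROOF. We use induction on the rank. Let $Z^*$ be the union of $Z$ and the set of blocked positions, so that $|Z^*|\le\tau$. For each $x\notin Z^*$, make the special variable of $P_{x,w(x)}(G)$ false. At most $\tau\le t$ positions remain blank, which finishes the basic case.

For composite $G$, we label the members from the bottom up.

- At depths greater than $m$, use $(0,0,0)$ throughout the trees of the ports $P_{x,w(x)}(G)$ with $x\notin Z^*$. Use the default label elsewhere.
- At depths at most $m$, let $a_0,a_1$ be the first components of the labels of the children. At node $x$, put $a=1$ if $x\in Z^*$ and $a=0$ otherwise.
- At depths less than $m$, put $a=a_0+a_1$. The only exception is that the children of a settled member of depth less than $j_0$ get $a=\tau$.

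By looseness, at most one member gives rise to the exception. Its children have $a_0+a_1\le|Z^*|\le\tau$, and the root has $a\le3\tau\le t$. So every member $M$ receives a label in $Q_M$, and adjacent labels agree.

Moreover, every settled member receives its default. This is clear for unselected members and at depths less than $j_0$. For any other settled member, all positions comparable with it lie in $Z^*$, and by looseness the exception does not apply to it.

Let $w'_M$ be the word encoding the label of $M$. To each open member $M$ apply the induction hypothesis in the original state, with $w'_M$ and $Z(M)$. These changes concern disjoint sets of variables, so we can perform them all. The clauses of all members are now true; for settled members this follows from (S1).

Call $P_{x,b}(M)$ *wrong* if $b\ne w'_M(x)$. Wrong ports are untouched, and a wrong port that is not stray is true. A link clause of $G$ containing a stray port is untouched by the definition of $Z(M)$, so it remains true. Every other link clause between members is true because it contains a wrong port. For test clauses this is item 1 of Lemma 10, and for edge clauses it holds because adjacent labels agree.

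Finally, consider a leaf clause $\neg v\vee P$ in which $v$ is still true. Then $P$ was true before the changes. The variable $v$ is special and its port was not made false, so its parent has its default label, with value 1 in the field of $v$. Hence $P$ is wrong and remains true. ∎

To *settle* an open member $M$ is to apply Lemma 17 to $M$, $w_M$ and $Z(M)$, and then declare all registers inside $M$ settled.

**Corollary 18** *Let $M$ be an open member of $G$ in a loose state. If $M$ has depth at most $j_0$, assume that no member of $G$ of depth at most $j_0$ is settled. Then settling $M$ yields a state.*

PROOF. No new stray port appears, so (S2) holds. For (S1), it remains to check the link and leaf clauses containing a port of $M$.

A link clause with a stray port is untouched. An edge clause without stray ports that leads to an open neighbour contains a true port of that neighbour. If the neighbour is settled, the assumption implies that both members have depth at least $j_0$, so their defaults agree. Thus every remaining link clause contains a port that is wrong for the default words. This port is true and untouched. Leaf clauses are handled as in Lemma 17. ∎

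### 3.3 From refutations to costly clauses

**Lemma 19** *Assume $\delta\ge4$. For every selection and fixing, every refutation of $\Phi_{K,h}$ has a surviving line $C$ with $\|R_C\|\ge\delta h/2$.*

PROOF. Suppose not. Give a register $G$ of rank $r$ the *budget*

$$\theta(G)=\sigma+\delta\max(r,0).$$

We walk backwards through the refutation in rounds. At the start of each round we have a line $C$ and a state such that $\alpha$ falsifies $C$. In particular $C$ survives. We maintain that $R=R_C$, that all open registers are live, and that:

- **(a)** $\|R\|_G\le\theta(G)$ for every open register $G$;
- **(b)** $\|R\|_M>\sigma$ for every live maximal register $M$.

*Preparation.* Start with $C=\bot$, the empty record and no settled register, and let exactly the special variables be true. All ports are true, so this is a loose state. Settle in turn all unselected members of live registers. They have depth greater than $j_0$ and block nothing, so Corollary 18 applies each time. The open registers are now exactly the live ones. From here on, only free variables will change their values.

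*Reopening.* Let $M$ be live and maximal with $\|R\|_M\le\sigma$. To *reopen* $M$, declare all live registers inside it open. Set every free variable $v$ inside $M$ to true, except in two cases, where its value is kept:

- $R$ makes $v$ false;
- $v$ is a leaf of a composite register, and $R$ makes some variable of the parent of $v$ false.

We check that the result is a state. Positive clauses remain true, and registers that stay settled are untouched. A leaf clause could fail only if its variable $v$ has just become true. But the parent of $v$ is then live and basic, and it has no variable false in $R$, so all its ports are true. This gives (S1).

In each reopened register, the false ports can be charged to distinct variables inside $M$ that are false in $R$. So there are at most $\sigma$ of them. The unselected members that become maximal again have not changed since the preparation. This gives (S2). The reopened registers also satisfy (a).

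*One round.* The line $C$ cannot include a clause of $\Phi_{K,h}$. By (S1), that clause would be a capacity clause of an open register. Its $2t+2$ variables would be true, hence special, and at most $\sigma$ of them would be fixed. The cost in that basic register would be at least $2t+2-\sigma>\sigma$, contrary to (a).

If $C$ includes an earlier line, move to that line. Otherwise $C$ includes a resolvent on some variable $v$. If $v$ is free and not assigned by $R$, put $R'=R\cup\{v\mapsto1\}$ and consider the open registers $M$ with $\|R'\|_M>\theta(M)$. By (a), $v$ is inside all of them, so they are nested. The top register is not among them, since $\|R'\|<\delta h/2+h+1\le\delta h$. If there is such a register, settle the outermost one, in the state with record $R$.

In all cases $\alpha$ still falsifies $C$, so it falsifies one of the two premises, and we move to that premise. After each move, replace $R$ by the record of the new line, and reopen every live maximal register that violates (b). The invariants are restored, because the new record is contained in $R\cup\{v\mapsto\alpha(v)\}$.

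It remains to verify the hypotheses of Corollary 18. Suppose the register settled in a round is a member $M$ of depth $j$ in $G$. Since $M$ was outermost,

$$\|R'\|_G-\|R'\|_M<\theta(G)-\theta(M)\le\delta(j+1).\tag{$*$}$$

By (b), every other selected, settled member of $G$ contributes more than $\sigma$ to the left side. Since $\delta(j_0+1)\le\sigma$, there is no such member when $j\le j_0$. This is the side condition of Corollary 18.

*Looseness.* Let $G$ be open at the start of a round. Reopening a register opens all live registers inside it. Therefore each selected, settled member of $G$ was the outermost register settled in some earlier round, and has been maximal ever since. In any family of such members, we may apply $(*)$ to the one settled last: all the others were maximal at the start of that round. In particular, at most one has depth at most $j_0$. We count the blocked positions in four parts.

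1. Fixed variables block at most $\sigma$ positions.

2. If $G$ has rank $r\ge1$, each of its port variables that is true in $R$ contributes $r+1$ to $\|R\|_G$. By (a), there are at most $(\sigma+\delta r)/(r+1)\le\sigma$ of them. The bound $\sigma$ also holds if $G$ is basic.

3. Let $j_0\le j<m$. By $(*)$, (b) and $\delta\le\sigma$, at most $j+2$ members of depth $j$ are settled. Each blocks $K2^{-j}$ positions. By the choice of $j_0$, all these members together block at most $\sigma$ positions.

4. For each position blocked by a member of depth $j\ge m$, choose one such member. By $(*)$ and (b), at most $\delta$ chosen members have $j+1\le\sigma$. Now let $i\ge0$, and suppose that $N$ chosen members have $2^i\sigma<j+1\le2^{i+1}\sigma$. When the last of them was settled, each of the others contained an assigned variable. That variable used the $j-m-1\ge2^{i-1}\sigma$ forks above the member. These forks lie in distinct ports of $G$, so $(*)$ gives
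$$(N-1)2^{i-1}\sigma<2^{i+1}\delta\sigma,$$
and hence $N\le4\delta$. As $j+1\le m+h+1\le2h$, there are at most $\Lambda$ classes in all. They account for at most $4\delta\Lambda\le\sigma$ positions.

So the state is loose, and every round can be carried out. Each round moves to an earlier line, which cannot go on forever in a finite refutation. ∎

**Theorem 20** *For $1\le k\le\log n$,*

$$L(n,k)\ge n^{\Omega\left(1+\frac{k}{\log(2(\log n)/k)}\right)}.$$

PROOF. Suppose that $K$ is large, $h\ge K$ and $\delta\ge4$, and put $U=\lfloor\delta h/18\rfloor$. By Lemmata 15 and 19 and the union bound, every refutation of $\Phi_{K,h}$ has at least

$$\tfrac14(1-1/B)^{-U}=2^{\Omega(\delta h)}$$

lines.

By Lemma 13, there is a constant $c$ such that $\Phi_{K,h}$ has size at most $2^{ch}$ and incidence treewidth at most $cK$. Put $e=k/\log(2(\log n)/k)$, so that $e\le k$. Assume first that $e$ exceeds a sufficiently large constant. Take $h=\lfloor(\log n)/c\rfloor$, and let $K$ be the largest power of two not exceeding $k/c$. Then $K$ is large, $K\le h$, $\sigma=\Theta(k)$ and $\Lambda=\Theta(\log(2(\log n)/k))$. Hence $\delta=\Theta(e)$ and $\delta\ge4$, and the bound follows.

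If $e$ is below that constant, the claim is that $L(n,k)\ge n^{\Omega(1)}$. This is witnessed by the minimally unsatisfiable chain $v_1,\ \neg v_1\vee v_2,\ \dots,\ \neg v_{j-1}\vee v_j,\ \neg v_j$, which has incidence treewidth 1. ∎

## 4 A matching construction

We describe refutations by search procedures, as in [16]. A *search procedure* is a deterministic program whose configuration determines a partial assignment, its *memory*, which is initially empty. In one step it may ask for the value of a variable not in memory, and it may forget values. Answers need not agree with forgotten ones. Every run must halt with a memory that falsifies a clause of $F$.

The reachable configurations of such a procedure form an acyclic graph. Replace each by the clause of literals that its memory falsifies, and list these clauses in reverse topological order. This gives a refutation, so it suffices to count configurations.

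Fix an unsatisfiable formula $F$ and a layout of width at most $\omega$ and height $h\ge\omega\ge1$. The *content* of a report $(\beta,A)$ at $u$ consists of $\beta$ and the values falsifying $C_u$ for all crossing clauses $C\notin A$.

Suppose that the memory holds the contents of feasible reports $(\beta_0,A_0)$ and $(\beta_1,A_1)$ at the children of $u$. We *merge* them as follows. If a clause that is inner at $u$ and crossing at its children lies outside $A_0\cup A_1$, it is falsified, and the search halts. Otherwise, restrict $\beta_0\cup\beta_1$ and $A_0\cup A_1$ to what crosses at $u$. The resulting report is feasible by Proposition 4, and its content is in memory.

Merging at every level would store $O(\omega)$ bits per level. Instead we jump over many levels, and keep for each crossing clause one subtree in which it can be satisfied. Calì and Razgon [10] keep such subtrees for a bounded number of long clauses. Here we do so recursively, at geometrically increasing depths. Put

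$$g=\max\big(1,\lfloor\tfrac12\log(h/\omega)\rfloor\big),\qquad\rho=\lceil\omega/g\rceil,\qquad s_i=2^i\omega\quad(1\le i\le g).$$

**Definition 21** The procedure $\mathrm{Eval}(u)$ is defined as follows. Values already in memory are reused instead of being asked for.

At an empty leaf, return the empty report. At a leaf carrying a literal $l$ of $C$, ask for its value, and halt if $l$ is false and $C$ is inner. Otherwise return the report in which $\beta$ holds this value if the variable is crossing, and in which $A$ contains $C$ exactly if $C$ is crossing and $l$ is true.

At any other node, ask for the values $\beta$ of the crossing variables, and put $A=\emptyset$. Divide the crossing clauses into $g$ groups of at most $\rho$ clauses, and treat the groups in order. To treat a clause $C$ of group $i$, scan from left to right the nodes $u'$ lying $s_i$ levels below $u$, or the leaves below $u$ if there are fewer levels:

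- If $u'$ is at or below a node whose report this call has *kept*, use that report. Otherwise obtain a report from $\mathrm{Eval}(u')$.
- If the set of clauses of the report contains $C$, keep the report, add $C$ to $A$, and stop scanning for $C$.
- Otherwise $C_{u'}$ is falsified by the memory. Retain these values for the duration of the scan, and drop the report unless it was already kept.

If the scan ends without adding $C$ to $A$, retain the falsification of $C_u$. After the last clause, the content of $(\beta,A)$ is in memory. If this report is feasible, return it and forget the other local data.

If it is infeasible, *restart*: erase the entire stack, retaining only $u$, $\beta$ and the reports kept by this call, and run $\mathrm{Fin}(u)$. If $u'$ has a kept report, $\mathrm{Fin}(u')$ returns that report. If $u'$ is $u$ or a proper ancestor of a node with a kept report, it merges the results of $\mathrm{Fin}$ on the two children. In all other cases it calls $\mathrm{Eval}(u')$. ◇

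**Lemma 22** *Calling $\mathrm{Eval}$ at the root gives a search procedure with $2^{O(\rho h)}$ reachable configurations.*

PROOF. By construction, every returned report is feasible and has its content in memory. The nodes kept by one call are pairwise incomparable, because the scanning depths never decrease.

Suppose that $\mathrm{Fin}(u)$ returned after a restart with report $(\beta,A)$. Each $C\in A$ belongs to a kept report and crosses at $u$, so it is preserved by all merges up to $u$. The result would be a feasible report $(\beta,A')$ with $A'\supseteq A$. Then $(\beta,A)$ would be feasible, which it is not. So $\mathrm{Fin}(u)$ never returns. The initial call cannot return either, since $F$ is unsatisfiable. Both $\mathrm{Eval}(u)$ and a restart at $u$ call $\mathrm{Eval}$ only at proper descendants of $u$. Hence successive restarts occur at lower and lower nodes, every run is finite, and every run ends with a falsified clause.

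Consider a frame of $\mathrm{Eval}$ working on group $i$. Given its node, the frame and its part of the memory are determined by:

- $\beta$, $A$ and the current clause, which take $O(\omega)$ bits;
- the current node $u'$, which takes $O(s_i)$ bits;
- at most $\rho$ kept reports for each group $i'\le i$, which take $O(s_{i'}+\omega)$ bits each.

The total is $O(\rho s_i)$ bits. The next frame lies $s_i$ levels lower, unless it is at a leaf. All frames of $\mathrm{Eval}$ on the stack therefore take $O(\rho(h+s_g))$ bits.

After a restart we also store its node and kept reports, and at most $s_g+1$ nested frames of $\mathrm{Fin}$ with $O(\omega)$ bits each. This takes $O(h+\rho s_g+\omega s_g)$ bits. Finally $gs_g\le4^g\omega\le4h$, so $\omega s_g\le\rho gs_g\le4\rho h$. A configuration thus takes $O(\rho h)$ bits. ∎

**Theorem 23** *For $1\le k\le\log n$,*

$$L(n,k)\le n^{O\left(1+\frac{k}{\log(2(\log n)/k)}\right)}.$$

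PROOF. Use Proposition 3 with $\omega=3k+3\le6k$, padding the layout so that $6\log n\le h=O(\log n)$. Then $h/\omega\ge(\log n)/k$, so $g=\Omega(\log(2(\log n)/k))$. Apply Lemma 22. ∎

**Corollary 24**

1. *There are unsatisfiable formulæ of size at most $n$ and incidence treewidth at most $\log n$ whose resolution refutations have length $n^{\Omega(\log n)}$. Systems with Δ-variables denote refutations of them in size $n^{O(1)}$, whereas propositional systems need size $n^{\Omega(\log n)}$.*
2. *Let $c\ge1$. If $L(n,k)\le f(k)n^c$ for all $n$ and $k$, then $f(k)\ge2^{2^{\Omega(k/c)}}$ for all sufficiently large $k$. Conversely, $L(n,k)\le2^{2^{O(k)}}n^{O(1)}$ for all $n$ and $k$.*

PROOF. Item 1 follows from Theorem 20 with $k=\lfloor\log n\rfloor$, together with Propositions 7 and 8.

For item 2, let $c_0>0$ be the constant implicit in Theorem 20, and define $n$ by $\log\log n=\lfloor c_0k/(c+1)\rfloor$. For large $k$ we have $k\le\log n$ and $\log(2(\log n)/k)\le c_0k/(c+1)$. Hence $L(n,k)\ge n^{c+1}$, and so $f(k)\ge n$.

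For the converse, put $N=\max(n,2^{k2^k})$. Then $\log(2(\log N)/k)\ge k$, so Theorem 23 gives $L(n,k)\le L(N,k)\le N^{O(1)}$. ∎

## 5 Conclusion

One Δ-variable suffices to express dynamic programming on an incidence decomposition as a description of a resolution proof. For incidence treewidth at most $\log n$, we have determined, up to a constant factor in the exponent, how long refutations must be in the worst case without it. The lower bound places no restriction on the order of inferences. It therefore also applies to every clause-learning solver whose runs translate into resolution refutations of the input with polynomial overhead.

Three questions remain. Our basic registers have size exponential in $K$, which confines the tight bound to $k\le\log n$; we expect $n^{\Theta(k)}$ to be the right order well beyond this range. The construction uses proofs of proximity and a sampling argument, so its constants are large, and a simple explicit family would be of interest. Finally, DNF-resolution with unbounded terms refutes our formulæ in length $2^{O(k)}n$ by [8], and we do not know whether the lower bound persists when the terms have bounded size.
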